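# Optimal tests of statistical functionals in two-sample problems: an elementary proof

Claude

*Autonomous unpublished manuscript*

## Introduction

Two independent samples are drawn from distributions $P\in\mathcal P$ and $Q\in\mathcal Q$. Given a real functional $k$ on $\mathcal P\otimes\mathcal Q=\{P\otimes Q:P\in\mathcal P,\ Q\in\mathcal Q\}$ and a number $k_0$, one wishes to test

$$k\le k_0\ \text{ against }\ k>k_0,\qquad\text{or}\qquad k=k_0\ \text{ against }\ k\ne k_0 .$$

The main result of Ostrovski [9, Satz 4.49 and Satz 4.53] is that the tests built on the canonical gradient of $k$ are locally asymptotically optimal for both problems. The tangent cone need not be closed or convex; it only has to satisfy density conditions. The proof in [9] establishes local asymptotic normality (LAN) for an auxiliary model, passes to an infinite-dimensional Gaussian shift, and applies the power bounds of Strasser [14]. The density conditions are then handled by subsequence arguments and the representation theorem of van der Vaart [15].

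The one-sample version also appears in [10, Theorems 12 and 13]. For related bounds obtained from limit experiments, see [16, Theorem 25.44] and [7]. The most direct earlier treatments known to me are those of Pfanzagl and Wefelmeyer [11, Chapter 8], Choi, Hall and Schick [1], Janssen [3] and Rieder [13]. They assume linear or convex tangent sets, and combine the LAN expansion and Le Cam's lemmas with Neyman–Pearson theory.

This note proves both of Ostrovski's theorems under their original assumptions, starting from a single limit of weighted Hellinger affinities. That limit shows that tilting a local sequence by the test statistic moves its tangent along a straight line. It also transfers the side conditions on a test to the tilted measures. These form an exact exponential family for each sample size, so each theorem follows by integrating one pointwise inequality. The proof uses no log-likelihood expansion, contiguity, limit experiment or extraction of subsequences. Beyond basic integration theory, it needs only the continuity theorem for moment generating functions.

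Several ideas are borrowed. Approximation by truncated exponential families is due to Le Cam [5] and was applied to tests by Johnson and Roussas [4]. There it is deduced from LAN, whereas here it is computed directly. The factorization of affinities is standard [6, 14], and the usefulness of the unit length of root densities is stressed by Pollard [12]. The straight line is the least favourable one of [1, 11], and the weighted scalar product comes from [9]. The pointwise inequalities are those of the generalized Neyman–Pearson lemma, cf. [8, Sections 3.6 and 4.2].

Section 1 fixes the definitions and describes the tangents of product measures. Section 2 introduces the tests, computes the limit of affinities, and derives the asymptotic power functions. Section 3 proves the two optimality theorems. Section 4 treats one-sample problems and the Wilcoxon functional.

## 1 Foundations

### 1.1 $L_2$-differentiability and differentiable functionals

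**Definition 1.1 ($L_2$-differentiability).** A curve $t\mapsto W_t$, $|t|<\varepsilon$, of probability measures is *$L_2$-differentiable with tangent* $g\in L_2(W_0)$ if, for every sequence $0\neq t_n\to0$,

$$\frac{r_n-r}{t_n}\to\frac12\,g\,r\quad\text{in }L_2(\mu).\tag{1.1}$$

Here $r_n$ and $r$ are the square roots of the densities of $W_{t_n}$ and $W_0$ with respect to a common $\sigma$-finite dominating measure $\mu$.

The choice of $\mu$ is immaterial. Splitting the norm over $\{r>0\}$ and $\{r=0\}$ gives the two conditions of [9, Definition 1.4]. Tangents are centred, because

$$0=\int t_n^{-1}(r_n-r)(r_n+r)\,d\mu\to\int g\,dW_0.$$

Fix $P_0\otimes Q_0\in\mathcal P\otimes\mathcal Q$ with $k(P_0\otimes Q_0)=k_0$.

**Definition 1.2 (tangent space, canonical gradient).** The *tangent cone* $K$ is the set of tangents of $L_2$-differentiable curves $t\mapsto P_t\otimes Q_t$ in $\mathcal P\otimes\mathcal Q$ through $P_0\otimes Q_0$. Its closed linear span in $L_2(P_0\otimes Q_0)$ is the *tangent space* $T$. The functional $k$ is *differentiable* if there is $\dot k\in L_2(P_0\otimes Q_0)$ such that

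$$\lim_{t\downarrow0}\frac{k(P_t\otimes Q_t)-k_0}{t}=\int\dot k\,g\;dP_0\otimes Q_0$$

for every such curve, where $g$ is its tangent. The orthogonal projection $\tilde k$ of $\dot k$ onto $T$ is the *canonical gradient*.

Rescaling $t$ shows that $K$ is closed under multiplication by real numbers. Throughout, $k$ is differentiable and $\tilde k\ne0$. Put

$$N=\Big\{h\in T:\int h\,\tilde k\;dP_0\otimes Q_0=0\Big\}.$$

### 1.2 Tangent spaces of product measures

Write $g_1\oplus g_2$ for the function $(x,y)\mapsto g_1(x)+g_2(y)$. Let $T_1$ and $T_2$ be the tangent spaces of $\mathcal P$ at $P_0$ and of $\mathcal Q$ at $Q_0$. The following known fact is proved for completeness.

**Lemma 1.3.** A curve $t\mapsto P_t\otimes Q_t$ is $L_2$-differentiable if and only if both factors are. Its tangent is then $g_1\oplus g_2$, where $g_1,g_2$ are the tangents of the factors. Consequently $T=T_1\oplus T_2$.

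*Proof.* Let $p_n,p$ and $q_n,q$ be the root densities of the factors with respect to $\mu_1$ and $\mu_2$. Sufficiency and the formula for the tangent follow from

$$p_n\otimes q_n-p\otimes q=(p_n-p)\otimes q_n+p\otimes(q_n-q).$$

Conversely, let the product have tangent $g$, and put $c_n=\int q_nq\,d\mu_2$. Then

$$0\le1-c_n\le1-c_n\int p_np\,d\mu_1=\tfrac12\|p_n\otimes q_n-p\otimes q\|_2^2=O(t_n^2).$$

Apply the contraction $F\mapsto\int F(\cdot,y)q(y)\,d\mu_2(y)$ to (1.1). This gives $(c_np_n-p)/t_n\to\frac12g_1p$ in $L_2(\mu_1)$, where $g_1=\int g(\cdot,y)\,dQ_0(y)$. By the last display, $c_n$ may be replaced by $1$. The second factor is treated in the same way.

The last assertion follows because both marginal cones contain $0$ and the sum $g_1\oplus g_2$ is orthogonal. ∎

## 2 Testing implicit alternatives with two samples

### 2.1 The test problems and the test statistic

The observations are $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$, where $n_1+n_2=n$ and $n_2/n\to d\in(0,1)$. A test is a measurable function of the observations with values in $[0,1]$.

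**Definition 2.1 (implicit hypotheses and alternatives).** Let $t\mapsto P_t\otimes Q_t$ be a curve as in Definition 1.2, with tangent $g$, and let $\sqrt n\,t_n\to\tau\in(0,\infty)$. Then $M_n=P_{t_n}^{n_1}\otimes Q_{t_n}^{n_2}$ is a *local sequence* with *direction* $h=\tau g$ and *parameter*

$$\vartheta=\lim_{n\to\infty}\sqrt n\,\big(k(P_{t_n}\otimes Q_{t_n})-k_0\big)=\int h\,\tilde k\;dP_0\otimes Q_0 .$$

In the one-sided problem, the implicit hypotheses are the local sequences with $\vartheta\le0$. In the two-sided problem, they are those with $\vartheta=0$. In each problem, the remaining local sequences are the implicit alternatives.

The set of all directions is exactly $K$, and $\vartheta=0$ holds if and only if $h\in N$. Equip $T$ with the scalar product

$$\langle g_1\oplus g_2,\,h_1\oplus h_2\rangle=(1-d)\int g_1h_1\,dP_0+d\int g_2h_2\,dQ_0 .$$

Its norm $\|\cdot\|$ is equivalent to the $L_2(P_0\otimes Q_0)$-norm, so the two have the same dense sets. By Lemma 1.3, $\tilde k=\tilde k_1\oplus\tilde k_2$ with $\tilde k_i\in T_i$. Choose everywhere finite versions and put

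$$\sigma^2=\frac1{1-d}\int\tilde k_1^2\,dP_0+\frac1d\int\tilde k_2^2\,dQ_0,\qquad
\ell=\ell_1\oplus\ell_2=\frac{\tilde k_1}{(1-d)\sigma}\oplus\frac{\tilde k_2}{d\,\sigma}.$$

Then $\ell$ is a unit vector of $T$ with orthogonal complement $N$. A local sequence with direction $h$ satisfies $\langle h,\ell\rangle=\vartheta/\sigma$.

The test statistic of [9], divided by $\sigma$, is

$$S_n=\sum_{i=1}^{n_1}\xi_n(X_i)+\sum_{j=1}^{n_2}\eta_n(Y_j),\qquad
\xi_n=\frac{\sqrt n}{\sigma n_1}\,\tilde k_1,\quad\eta_n=\frac{\sqrt n}{\sigma n_2}\,\tilde k_2 .$$

Fix $\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution function and $u_\gamma=\Phi^{-1}(\gamma)$. The tests under study are

$$\psi_{1n}=\mathbf 1\{S_n>u_{1-\alpha}\},\qquad\psi_{2n}=\mathbf 1\{|S_n|>u_{1-\alpha/2}\}.$$

### 2.2 Asymptotic behaviour of the test statistic

Let $B_n$ be the event that all $n$ summands of $S_n$ lie in $[-1,1]$. For finite measures $M,M'$, the symbol $\sqrt{dM\,dM'}$ denotes the measure whose density is the geometric mean of their densities.

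**Lemma 2.2 (weighted affinities).** Let $(M_n)$ and $(M_n')$ be local sequences with directions $h$ and $h'$. For every $s\in\mathbb R$,

$$\int_{B_n}e^{sS_n}\sqrt{dM_n\,dM_n'}\ \to\ \exp\Big(-\frac18\|h-h'\|^2+\frac{s^2}2+\frac s2\langle h+h',\ell\rangle\Big).\tag{2.1}$$

*Proof.* The integral factorizes as $I_n^{n_1}J_n^{n_2}$, with one factor for each observation. Consider the first sample. Let $r_n,r_n',r$ be the root densities of $X_1$ under $M_n$, $M_n'$ and $P_0$, with respect to one measure $\mu$ dominating all these laws. Then

$$I_n=\int(1+w_n)\,r_nr_n'\,d\mu,\qquad w_n=e^{s\xi_n}\mathbf 1\{|\xi_n|\le1\}-1 .$$

By Lemma 1.3, in $L_2(\mu)$,

$$v_n:=\sqrt n\,(r_n-r)\to\tfrac12h_1r,\qquad v_n':=\sqrt n\,(r_n'-r)\to\tfrac12h_1'r .$$

Since $r_n$ and $r_n'$ are unit vectors, $\int r_nr_n'\,d\mu=1-\frac12\int(r_n-r_n')^2d\mu$. Therefore

$$
\begin{aligned}
n(I_n-1)={}&-\frac12\int(v_n-v_n')^2\,d\mu+n\int w_n\,dP_0\\
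&+\int\sqrt n\,w_nr\,(v_n+v_n')\,d\mu+\int w_nv_nv_n'\,d\mu .
\end{aligned}
$$

There is a constant $C$, depending only on $s$, such that

$$|w_n|\le C\min(1,|\xi_n|),\qquad|w_n-s\xi_n|\le C\xi_n^2 .$$

On $\{|\xi_n|\le1\}$ this is Taylor's formula, and elsewhere it holds because $w_n=-1$. Moreover, $\sqrt n\,\xi_n$ equals $\ell_1$ times a number tending to $1$. The four terms thus behave as follows.

1. The first tends to $-\frac18\int(h_1-h_1')^2\,dP_0$.
2. The second equals $\int n(w_n-s\xi_n)\,dP_0$, since $\xi_n$ is centred. By dominated convergence it tends to $\frac{s^2}2\int\ell_1^2\,dP_0$.
3. By dominated convergence, $\sqrt n\,w_nr\to s\ell_1r$ in $L_2(\mu)$. So the third tends to $\frac s2\int(h_1+h_1')\ell_1\,dP_0$.
4. The fourth tends to $0$, because $v_nv_n'$ converges in $L_1(\mu)$, while $|w_n|\le C$ and $w_n\to0$ pointwise.

If $A_1$ denotes the sum of these limits, then $I_n^{n_1}\to e^{(1-d)A_1}$. Likewise $J_n^{n_2}\to e^{dA_2}$, where $A_2$ is the corresponding expression for the second sample. As $\|\ell\|=1$, the exponent $(1-d)A_1+dA_2$ is the one in (2.1). ∎

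The next proof uses the continuity theorem of Curtiss [2, Theorem 3] in this form: probability measures on $\mathbb R$ whose moment generating functions are finite and converge to $e^{bz+z^2/2}$ for all $z\in\mathbb R$ converge weakly to $\mathcal N(b,1)$.

**Lemma 2.3 (exponential tilting).** Let $(M_n)$ be a local sequence with direction $h=h_0+a\ell$, where $h_0\in N$ and $a=\vartheta/\sigma$. For $b\in\mathbb R$, define finite measures $R_{n,b}$ by

$$dR_{n,b}=\mathbf 1_{B_n}\exp\Big((b-a)S_n-\frac{b^2-a^2}2\Big)\,dM_n .$$

(a) The total mass of $R_{n,b}$ tends to $1$, and its image under $S_n$ converges weakly to $\mathcal N(b,1)$.

(b) For every local sequence $(M_n')$ with direction $h'$ and every test sequence $(\varphi_n)$,

$$\limsup_{n\to\infty}\Big|\int\varphi_n\,dR_{n,b}-\int\varphi_n\,dM_n'\Big|\le\|h'-(h_0+b\ell)\| .$$

*Proof.* Put $c=b-a$, so that $dR_{n,b}=\mathbf 1_{B_n}e^{cS_n-ca-c^2/2}\,dM_n$.

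(a) Formula (2.1) with $M_n'=M_n$ and $s=c+z$ gives $\int e^{zS_n}dR_{n,b}\to e^{bz+z^2/2}$. The case $z=0$ is the statement about the mass. Normalize and apply the continuity theorem.

(b) Put $\delta=\|h'-(h_0+b\ell)\|=\|h'-h-c\ell\|$. Formula (2.1) with $s=c/2$ gives

$$\int\sqrt{dR_{n,b}\,dM_n'}\to\exp\Big(-\frac18\|h'-h\|^2+\frac c4\langle h'-h,\ell\rangle-\frac{c^2}8\Big)=e^{-\delta^2/8}.$$

Hence the root densities $\rho_n,\rho_n'$ of $R_{n,b}$ and $M_n'$ satisfy

$$\|\rho_n-\rho_n'\|_2^2\to2-2e^{-\delta^2/8}\le\delta^2/4.$$

By the Cauchy–Schwarz inequality, the difference in (b) is at most

$$\|\rho_n^2-\rho_n'^2\|_1\le\|\rho_n-\rho_n'\|_2\,\big(\|\rho_n\|_2+\|\rho_n'\|_2\big)\le\delta+o(1).\qquad∎$$

Taking $b=a$ and $M_n'=M_n$ in (b) shows that, for every test sequence,

$$\int\varphi_n\,dM_n-\int\varphi_n\,dR_{n,a}\to0 .\tag{2.2}$$

Together with (a), this proves the following corollary.

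**Corollary 2.4 (asymptotic power functions).** Along every local sequence, $\int\psi_{in}\,dM_n\to\pi_i(\vartheta/\sigma)$ for $i=1,2$, where

$$\pi_1(a)=\Phi(a-u_{1-\alpha}),\qquad\pi_2(a)=\Phi(a-u_{1-\alpha/2})+\Phi(-a-u_{1-\alpha/2}).$$

## 3 Asymptotically optimal testing of statistical functionals

**Definition 3.1.** A test sequence $(\varphi_n)$ is *asymptotically $\alpha$-similar* if $\int\varphi_n\,dM_n\to\alpha$ along all local sequences with $\vartheta=0$. It is *asymptotically unbiased at level $\alpha$* for the two-sided problem if, along all local sequences,

$$\limsup_{n\to\infty}\int\varphi_n\,dM_n\le\alpha\ \text{ when }\vartheta=0,\qquad\liminf_{n\to\infty}\int\varphi_n\,dM_n\ge\alpha\ \text{ when }\vartheta\ne0 .$$

By Corollary 2.4, $(\psi_{1n})$ is asymptotically $\alpha$-similar. The sequence $(\psi_{2n})$ is asymptotically unbiased, since $\pi_2(0)=\alpha$ and $\pi_2'(a)$ has the sign of $a$.

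Both optimality proofs use the following notation. Fix a test sequence $(\varphi_n)$ and a local sequence $(M_n)$, with $h_0$, $a$ and $R_{n,b}$ as in Lemma 2.3. Put $\beta_n(b)=\int\varphi_n\,dR_{n,b}$. Letting $h'$ approach $h_0+b\ell$ in Lemma 2.3(b) gives:

> $(\ast)$ Suppose that the power of $\varphi_n$ has $\limsup\le\alpha$ along all local sequences with direction in a set $G\subset K$. Then $\limsup_n\beta_n(b)\le\alpha$ whenever $h_0+b\ell$ lies in the closure of $G$. The same holds with "$\liminf\ge\alpha$" in both places.

Let $(\psi_n,\pi)$ stand for $(\psi_{1n},\pi_1)$ in Section 3.1 and for $(\psi_{2n},\pi_2)$ in Section 3.2. Since $dR_{n,b}=e^{bS_n-b^2/2}\,dR_{n,0}$, Lemma 2.3(a) yields, for each fixed $b$,

$$D_n(b):=\int(\varphi_n-\psi_n)\,e^{bS_n}\,dR_{n,0}=e^{b^2/2}\big(\beta_n(b)-\pi(b)\big)+o(1).\tag{3.1}$$

By (2.2),

$$\int\varphi_n\,dM_n=\pi(\vartheta/\sigma)+e^{-a^2/2}D_n(a)+o(1).\tag{3.2}$$

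It remains to determine the asymptotic sign of $D_n(a)$.

### 3.1 Asymptotically optimal one-sided tests

**Theorem 3.2 (cf. [9, Satz 4.49]).** Let $K\cap N$ be dense in $N$. Then $(\psi_{1n})$ is asymptotically optimal among all asymptotically $\alpha$-similar test sequences. That is, for every such sequence $(\varphi_n)$ and every local sequence $(M_n)$,

$$
\begin{aligned}
\limsup_{n\to\infty}\int\varphi_n\,dM_n&\le\pi_1(\vartheta/\sigma)\quad\text{if }\vartheta>0,\\
\liminf_{n\to\infty}\int\varphi_n\,dM_n&\ge\pi_1(\vartheta/\sigma)\quad\text{if }\vartheta\le0 .
\end{aligned}
$$

*Proof.* By $(\ast)$ with $G=K\cap N$, one has $\beta_n(0)\to\alpha$, and hence $D_n(0)\to0$.

Put $u=u_{1-\alpha}$. The difference $\varphi_n-\psi_n$ is nonpositive on $\{S_n>u\}$ and nonnegative elsewhere. For $b>0$ it follows that $(\varphi_n-\psi_n)(e^{bS_n}-e^{bu})\le0$. Integration against $R_{n,0}$ gives

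$$D_n(b)\le e^{bu}D_n(0).\tag{3.3}$$

For $b\le0$ both inequalities are reversed. Take $b=a$ and apply (3.2). ∎

The same inequality gives the maximin property of [9, Satz 3.29].

**Corollary 3.3 (maximin property).** Let $K$ be dense in $T$, let $\vartheta_1>0$, and suppose that $\int\varphi_n\,dP_0^{n_1}\otimes Q_0^{n_2}\to\alpha$. Then

$$\inf_{(M_n')}\ \limsup_{n\to\infty}\int\varphi_n\,dM_n'\le\pi_1(\vartheta_1/\sigma),$$

where the infimum runs over the local sequences with parameter $\vartheta_1$. The sequence $(\psi_{1n})$ attains equality.

*Proof.* Take $M_n=P_0^{n_1}\otimes Q_0^{n_2}$, so that $h_0=0$ and $a=0$, and put $b=\vartheta_1/\sigma$. By (3.2), $D_n(0)\to0$. Then (3.1) and (3.3) give $\limsup_n\beta_n(b)\le\pi_1(b)$.

Choose $g_j\in K$ with $g_j\to\ell$. For large $j$, the directions $b\,g_j/\langle g_j,\ell\rangle\in K$ have parameter $\vartheta_1$, and they converge to $b\ell$. Lemma 2.3(b) now gives the bound, and Corollary 2.4 gives equality for $(\psi_{1n})$. ∎

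### 3.2 Asymptotically optimal two-sided tests

The classical argument for unbiased tests differentiates the power function at the hypothesis. Here a secant replaces the derivative, so the power functions $\beta_n$ need not converge.

**Theorem 3.4 (cf. [9, Satz 4.53]).** Let $K$ be dense in $T$, and let $K\cap N$ be dense in $N$. Then $(\psi_{2n})$ is asymptotically optimal among all test sequences that are asymptotically unbiased at level $\alpha$. That is, for every such sequence $(\varphi_n)$ and every local sequence $(M_n)$,

$$\limsup_{n\to\infty}\int\varphi_n\,dM_n\le\pi_2(\vartheta/\sigma),$$

and $\int\varphi_n\,dM_n\to\alpha=\pi_2(0)$ if $\vartheta=0$.

*Proof.* The set $T\setminus N$ is open and dense in $T$, so $K\setminus N$ is dense in $T$. Applying $(\ast)$ to $K\setminus N$ and to $K\cap N$ gives

$$\liminf_{n\to\infty}\beta_n(b)\ge\alpha\ \text{ for all }b\in\mathbb R,\qquad\limsup_{n\to\infty}\beta_n(0)\le\alpha .\tag{3.4}$$

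In particular $D_n(0)\to0$. By (3.2), this settles the case $a=0$.

Now let $a\ne0$ and $u=u_{1-\alpha/2}>0$. For $b$ with $ab<0$, put

$$\lambda_b=-\frac{\sinh(au)}{\sinh(bu)}>0,\qquad f(x)=e^{ax}+\lambda_be^{bx}.$$

The function $f$ is convex and $f(-u)=f(u)$. Thus $f\le f(u)$ on $[-u,u]$ and $f\ge f(u)$ outside this interval. Consequently

$$(\varphi_n-\psi_n)\big(f(S_n)-f(u)\big)\le0 .$$

Integration against $R_{n,0}$ gives $D_n(a)\le f(u)D_n(0)-\lambda_bD_n(b)$. By (3.1) and (3.4),

$$\limsup_{n\to\infty}D_n(a)\le\lambda_b\,e^{b^2/2}\big(\pi_2(b)-\alpha\big).$$

Let $b\to0$ with $ab<0$. Then $\lambda_b=O(1/|b|)$, while $\pi_2(b)-\alpha=O(b^2)$ because $\pi_2$ is smooth and even. Hence $\limsup_nD_n(a)\le0$, and (3.2) completes the proof. ∎

## 4 Applications and examples

**Remark 4.1 (one-sample problems).** Put $n_1=n$ and $d=0$, and omit every term that belongs to the second sample. Sections 2 and 3 then prove the one-sample theorems [9, Satz 4.32 and Satz 4.40] with no further change.

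**Remark 4.2 (the density conditions).** Both conditions hold if $K$ contains a vector space $V$ that is dense in $T$, and in particular if $K$ is convex; cf. [9, Bemerkung 4.41]. Indeed, choose $v\in V$ with $\langle v,\ell\rangle=1$. If $g_j\in V$ converge to $h\in N$, then so do the elements $g_j-\langle g_j,\ell\rangle v$ of $V\cap N$.

**Example 4.3 (Wilcoxon functional).** Let $\mathcal P=\mathcal Q$ be the set of all probability measures on $\mathbb R$, and let $k(P\otimes Q)=\int\mathbf 1\{x\ge y\}\,dP\otimes Q$. Integrating (1.1) against $\mathbf 1\{x\ge y\}(r_n+r)$ shows that $k$ is differentiable with $\dot k=\mathbf 1\{x\ge y\}$.

For bounded centred $g_1,g_2$, the curve $(1+tg_1)P_0\otimes(1+tg_2)Q_0$ has tangent $g_1\oplus g_2$. So $T_1$ and $T_2$ consist of all centred square-integrable functions, and Remark 4.2 applies. Projection onto $T$ gives

$$\tilde k_1(x)=Q_0\big((-\infty,x]\big)-k_0,\qquad\tilde k_2(y)=P_0\big([y,\infty)\big)-k_0 .$$

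Theorems 3.2 and 3.4 therefore apply at every $P_0\otimes Q_0$ with $k(P_0\otimes Q_0)=k_0$ and $\tilde k\neq0$, whether or not the two distributions are continuous or equal.
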